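# Removing Bounded Additive Bias from Trust Scores with Polylogarithmic Influence per Rating on Every Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The nodes of a trust network differ in how generously they rate, and a reputation system has to correct for this bias. The correction is itself a channel for attack: one rating alters the estimated bias of other raters and, through them, the prestige of distant nodes. We ask how much influence a rating must have if bias is to be removed exactly. Ratings, prestige and bias lie in $[-1,1]$, and bias is additive. A rule is *faithful* if it reproduces the ratings whenever prestige plus bias explains them.

We give a deterministic faithful rule, defined by one convex program, under which inserting, deleting or changing a rating moves the fitted values of all the ratings by $O(\log^2 n)$ in total. This holds on every $n$-node network and for arbitrary ratings, with no statistical model, expansion or honest majority. Whenever the rating graph is connected, the worst-case effect of a rating on prestige differences is within a factor $O(\log^2 n)$ of what the best faithful rule for that graph achieves. We also prove that every faithful rule has influence $\Omega((\log n)^{1/4})$ on some network, and that influence $n^{\Omega(1)}$ is unavoidable if the rule must also fit a scale factor in $[1/2,2]$ for each rater.

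**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining

**General Terms:** Algorithms, Theory

**Keywords:** Trust networks, Bias, Prestige, Collusion, Sensitivity

## 1. INTRODUCTION

On sites such as Epinions and Slashdot, and in peer-to-peer systems, each user rates only a few others. The average rating of a node therefore depends on whether it happened to meet generous or harsh raters. Mishra and Bhattacharya [13] addressed this by computing the *bias* and the *prestige* of all nodes together. They left adversarial nodes and colluding groups as an open problem.

Removing bias and resisting attack pull in opposite directions. Suppose that A gives 0.9 to node 1 and 1.0 to node 2, while B gives 0 to node 2 and 0.1 to node 3. The raters agree perfectly once we accept that A is more generous, and together they say that node 3 is best and node 1 is worst. The damped correction of [13] returns the reverse order (Table 1). To get such cases right, a system must follow chains of comparisons, however long. But a false rating can travel along the same chains.

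| | Node 1 | Node 2 | Node 3 |
|---|---|---|---|
| Prestige computed by [13] | 0.73 | 0.40 | 0.10 |
| Exact explanation (biases $\pm0.5$) | 0.40 | 0.50 | 0.60 |

**Table 1: Partial removal of bias can reverse a ranking on which the raters agree.**

The *fitted value* of a rating is the prestige of its target plus the bias of its author. We measure the *influence* of a rating by the total change that it can cause in all the fitted values. Least squares removes bias exactly, but has influence $\Omega(\sqrt n)$. Least absolute deviation, its usual robust replacement, has influence $\Omega(n)$.

In this paper, we show that polylogarithmic influence is both achievable and necessary, when ratings, prestige and additive bias lie in $[-1,1]$.

- One convex rule is faithful and has influence $O(\log^2 n)$ on every network (Theorem 2). The attackers may choose whom they rate, and the other ratings may be arbitrarily contradictory.
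- On each connected rating graph, this rule protects prestige differences within a factor $O(\log^2 n)$ as well as any faithful rule designed for that graph (Theorem 3).
- Every faithful rule has influence $\Omega((\log n)^{1/4})$ (Theorem 5).
- If the rule must also fit a scale in $[1/2,2]$ for each rater, the least possible influence jumps to $n^{\Omega(1)}$ (Theorem 6).

The rule pulls the bias of a node towards zero with a force proportional to how badly that node's ratings fit. The force vanishes when the raters agree, so it costs nothing in faithfulness. Where they disagree, it absorbs disturbances before they spread.

Section 2 reviews earlier work, Section 3 gives the rule, and Section 4 proves its properties. Extensions follow in Section 5, lower bounds in Section 6 and conclusions in Section 7.

## 2. RELATED WORK

The iteration of [13] was followed by other contracting schemes [9] and by the fairness and goodness scores [8], whose manipulation is studied in [12]. These methods discount ratings and do not aim to remove bias exactly. Statistical guarantees against adversarial raters [3, 17] assume that the honest ratings are generated from a ground truth. The closest formulation to ours is robust sparse voting [1], which also asks for exact recovery of unanimous opinions together with bounded influence on every input. Its rule corrects both offsets and scales, and bounds the effect of each voter on each score. Its recovery guarantee needs a pairwise comparability condition that fails in large networks of bounded degree.

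When the pattern of who rates whom is fixed, linear faithful procedures are the transposes of oblivious routings (see [5] for least squares). Räcke's theorem [14] then gives influence $O(\log n)$ against changes of value. Least squares has influence $O(\log^2 n)$ for a change to an *average* rating [15]. Neither result covers attackers who add or withdraw ratings, and Section 6.1 shows that no linear procedure can. Lipschitz graph algorithms are studied in [7, 11]. The results on cuts in [11] concern a different distance, namely that between vertex sets. We know of no earlier faithful rule with subpolynomial influence under insertions and deletions on all networks.

Our upper bound tests optimality conditions against a slowly growing function of the perturbation. This device comes from elliptic equations with measure data [2]. Both main lower bounds average a nonlinear map into a linear one, following [4, 10]. The second uses a Hadamard-type subspace with no good projection, as in [16]. The error bound for our iteration uses the standard analysis of projected gradient descent [6].

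## 3. ALGORITHM TO COMPUTE BIAS AND PRESTIGE

We first define faithfulness and influence, and then describe the rule and its computation.

### 3.1 Definitions

A *table* $w$ on $n$ nodes is a set $E$ of $m\le n^2$ ordered pairs, with a rating $w_{ij}\in[-1,1]$ for each $(i,j)\in E$. A *rule* maps each table to prestige values $x\in[-1,1]^n$ and biases $b\in[-1,1]^n$. Its fitted values are $\hat w_{ij}=x_j+b_i$.

- A table is *consistent* if some such $x,b$ satisfy $w_{ij}=x_j+b_i$ on all of $E$. A rule is *faithful* if $\hat w=w$ on $E$ for every consistent table.
- An *edit* inserts, deletes or changes one rating. The *influence* of a rule is the supremum of $\sum_{(i,j)\in E}|\hat w_{ij}-\hat w'_{ij}|$, over all tables $w$ and all $w'$ obtained from $w$ by one edit.

Adding a constant to $x$ and subtracting it from $b$ leaves $\hat w$ unchanged. Our guarantees therefore concern differences of prestige.

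Fix $0<\delta\le 1/4$ and put $\eta=\delta^2/200$. Our rule returns any minimizer, over $x,b\in[-1,1]^n$, of

$$\Phi(x,b)=\sum_{(i,j)\in E}|x_j+b_i-w_{ij}|^{1+\delta}\,(1+\eta b_i^2). \qquad (1)$$

The factor $1+\eta b_i^2$ multiplies the total misfit of rater $i$. That misfit resembles the *variance* which [13] suggested as a sign of adversarial behaviour. Here it controls how freely the bias may move.

It is convenient to analyze a more general form. Give each node a rater copy $u$ with variable $z_u=-b_i$, and a ratee copy $v$ with variable $z_v=x_j$. Each rating is an edge $uv$, with fitted value $z_v-z_u$. These edges form the *rating graph*.

More generally, let $z$ range over a product $B$ of nonempty closed subintervals of $[-1,1]$. A *term* is a triple $e=(u,v,I)$, where $u\ne v$ and $I$ is a closed interval that meets $[-1,1]$. Its *misfit* $r_e(z)$ is $z_v-z_u$ minus the nearest point of $I$. Thus $|r_e|\le3$. For finitely supported weights $c_e\ge0$, define

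$$\varphi(r,y)=|r|^{1+\delta}(1+\eta y^2),\qquad \varphi_e(z)=\varphi(r_e(z),z_u),\qquad \Phi_c=\sum_e c_e\varphi_e. \qquad (2)$$

Each $\varphi_e$ is continuously differentiable. Eq. (1) is the case $I=\{w_{ij}\}$ with unit weights. One edit changes $c$ by at most 2 in $\ell_1$ norm.

### 3.2 Computing bias and prestige

Take $m$ terms of unit weight, and let $\deg(v)$ count the terms that involve $v$. Start from the point $z^0$ of $B$ nearest to zero. For a run of $k$ iterations, update each variable of positive degree by

$$z_v^{t+1}=\mathrm{clip}_v\Big(z_v^t-\frac{\partial_v\Phi(z^t)}{2\sqrt k\,\deg(v)}\Big), \qquad (3)$$

where $\mathrm{clip}_v$ rounds into the interval allowed for $z_v$. Return the average $\bar z$ of $z^0,\dots,z^{k-1}$.

### 3.3 Running time analysis

Each update uses only neighbouring values, and $k$ iterations take $O(km)$ operations. Section 4.4 shows that the mean squared error of the fitted values is then at most $48/(\delta\sqrt k)$ on every network. A number of iterations polynomial in $m$ and $1/\delta$ thus makes the total error smaller than any given inverse polynomial. We state the remaining results for exact minimizers.

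## 4. PROPERTIES OF THE ALGORITHM

We prove an inequality for a single term and sum it to bound the influence. We then compare the rule with all other faithful rules, and finally prove convergence.

### 4.1 A bound for one rating

**OBSERVATION 1.** *For $0<|r|\le3$ and $|y|\le1$,*

$$\varphi_{rr}\ge\delta|r|^{\delta-1},\qquad |\varphi_{ry}|\le4\eta|r|^\delta,\qquad \varphi_{yy}=2\eta|r|^{1+\delta}.$$

*On $B$, each partial derivative of $\varphi_e$ is at most 2 in absolute value, and $\|\nabla\varphi_e\|_1\le3.3$.*

PROOF. The first three statements follow by differentiation. The two partial derivatives are $\partial_v\varphi_e=\varphi_r$ and $\partial_u\varphi_e=\varphi_y-\varphi_r$. Since $\delta\le1/4$, we have $|\varphi_r|\le\frac54\,3^{1/4}(1+\eta)<1.646$ and $|\varphi_y|\le2\eta\,3^{5/4}<0.003$. □

Let $T(p)=\mathrm{sign}(p)|p|^\delta$, applied to vectors coordinatewise. A usual stability argument pairs the change in the gradient with $z'-z$, and yields a quadratic bound. We pair it with $T(z'-z)$ and obtain a nearly linear one.

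**LEMMA 1.** *For every term $e$ and all $z,z'\in B$,*

$$\big\langle T(z'-z),\,\nabla\varphi_e(z')-\nabla\varphi_e(z)\big\rangle\ \ge\ 4\eta\,|r_e(z')-r_e(z)|^{1+2\delta}.$$

PROOF. Put

$$p=z'_v-z_v,\quad q=z'_u-z_u,\quad s=p-q,\quad D=T(p)-T(q),\quad \mu=\max(|p|,|q|).$$

We may assume $\mu>0$. The number $D$ has the sign of $s$, and

$$\delta\mu^{\delta-1}|s|\le|D|\le2\mu^{\delta-1}|s|. \qquad (4)$$

The lower bound holds because $T'\ge\delta\mu^{\delta-1}$ on $[-\mu,\mu]\setminus\{0\}$. For the upper bound, let $\nu=\min(|p|,|q|)$. If $pq\ge0$, then $|D|=\mu^\delta-\nu^\delta\le\mu^{\delta-1}(\mu-\nu)$. Otherwise $|D|\le2\mu^\delta$ and $|s|\ge\mu$.

Move along $z(t)=z+t(z'-z)$ for $0\le t\le1$. Write $r=r_e(z(t))$ and

$$g(t)=\langle T(z'-z),\nabla\varphi_e(z(t))\rangle=D\varphi_r+T(q)\varphi_y.$$

The function $g$ is continuous, and is continuously differentiable except at two points at most. It vanishes where $r=0$. Where $r\ne0$, we have $r'=s$ and

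$$g'=\varphi_{rr}\,sD+\varphi_{ry}\,(qD+sT(q))+\varphi_{yy}\,|q|^{1+\delta}.$$

By Eq. (4), $|qD+sT(q)|\le3\mu^\delta|s|$. Observation 1 now gives

$$g'\ge|r|^\delta\Big(\frac{\delta^2\mu^{\delta-1}s^2}{|r|}+2\eta|r|\,|q|^{1+\delta}-12\eta\,\mu^\delta|s|\Big). \qquad (5)$$

We claim that the two positive summands add up to at least $\delta^2\mu^\delta|s|/10$. There are two cases.

1. $|q|\ge\mu/2$: Here $|q|^{1+\delta}\ge\mu^{1+\delta}/4$. In the inequality of arithmetic and geometric means the factor $|r|$ cancels, leaving $\delta\sqrt{2\eta}\,\mu^\delta|s|=\delta^2\mu^\delta|s|/10$.
2. $|q|<\mu/2$: Here $|s|\ge\mu/2$. As $|r|\le3$, the first summand alone is at least $\delta^2\mu^\delta|s|/6$.

Since $12\eta=0.06\,\delta^2$, we obtain $g'\ge(\delta^2/25)\,\mu^\delta|r|^\delta|r'|$ outside the exceptional points.

Let $\ell=|r_e(z')-r_e(z)|$. The integral of $|r|^\delta$ over an interval of length $\ell$ is at least $2(\ell/2)^{1+\delta}/(1+\delta)$. Also $\mu\ge|s|/2\ge\ell/2$. Therefore

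$$g(1)-g(0)\ge\frac{\delta^2}{25}\cdot\frac{\ell^{1+2\delta}}{4^\delta(1+\delta)}\ge\frac{\delta^2}{50}\,\ell^{1+2\delta}=4\eta\,\ell^{1+2\delta}. \qquad\square$$

### 4.2 Bound on influence

**THEOREM 1.** *If $z$ minimizes $\Phi_c$ over $B$ and $z'$ minimizes $\Phi_{c'}$ over $B$, then*

$$\sum_e c_e\,|r_e(z')-r_e(z)|^{1+2\delta}\le\frac{200}{\delta^2}\,\|c-c'\|_1. \qquad (6)$$

PROOF. Since $B$ is a product, one coordinate of either minimizer can be moved towards the other minimizer while the rest stay fixed. Hence, for every $v$,

$$(z'_v-z_v)\,\partial_v\Phi_c(z)\ \ge\ 0\ \ge\ (z'_v-z_v)\,\partial_v\Phi_{c'}(z').$$

The vector $\tau=T(z'-z)$ has the same signs as $z'-z$. It follows that $\langle\tau,\nabla\Phi_c(z)\rangle\ge\langle\tau,\nabla\Phi_{c'}(z')\rangle$. Thus

$$\begin{aligned}
4\eta\sum_e c_e|r_e(z')-r_e(z)|^{1+2\delta}
&\le\langle\tau,\nabla\Phi_c(z')-\nabla\Phi_c(z)\rangle &&\text{[Lemma 1]}\\
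&\le\sum_e(c_e-c'_e)\langle\tau,\nabla\varphi_e(z')\rangle\\
&\le 2^{1/4}\cdot3.3\,\|c-c'\|_1 &&\text{[Observation 1]}\\
&\le4\|c-c'\|_1. &&\square
\end{aligned}$$

**THEOREM 2.** *The rule of Eq. (1) is faithful for every $\delta$. For $n\ge3$, $0<\varepsilon\le1$ and $\delta=\varepsilon/(4\ln n)$, it satisfies the following on every table.*

*(a) Any $h$ edits change the fitted values by $O(h\,\varepsilon^{-2}\log^2 n)$ in total. In particular, for $\varepsilon=1$ the influence is $O(\log^2n)$.*

*(b) The total misfit $\sum_E|\hat w_{ij}-w_{ij}|$ is at most $1+\varepsilon$ times its minimum over $x,b\in[-1,1]^n$.*

*If instead $\delta=1/(4\ln(1/\alpha))$ for some $0<\alpha\le1/e$, then any $\alpha m$ edits change the fitted values by $O(\alpha\log^2(1/\alpha))$ on average, whatever the size of the network.*

PROOF. On a consistent table the minimum of $\Phi$ is zero, so the rule is faithful.

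For (a), let $h\ge1$ and let $\Delta_e$ be the change in the fitted value of $e$. Theorem 1 gives $\sum|\Delta_e|^{1+2\delta}\le400h/\delta^2$. By Hölder's inequality and $m^{2\delta}\le e$,

$$\sum|\Delta_e|\le m^{2\delta/(1+2\delta)}\,(400h/\delta^2)^{1/(1+2\delta)}\le400e\,h/\delta^2.$$

For (b), let $r$ be our vector of misfits and $r^*$ any other feasible one. Minimality gives $\|r\|_{1+\delta}\le(1+\eta)\|r^*\|_{1+\delta}$. Hence

$$\|r\|_1\le m^\delta\|r\|_{1+\delta}\le e^{\varepsilon/2}(1+\eta)\|r^*\|_1\le(1+\varepsilon)\|r^*\|_1.$$

For the last statement, Hölder's inequality bounds the mean of $|\Delta_e|$ by

$$(400\alpha/\delta^2)^{1/(1+2\delta)}\le400\,\delta^{-2}\alpha^{1-2\delta}=400\sqrt e\,\alpha/\delta^2. \qquad\square$$

### 4.3 Near-optimality on each network

We now pass from fitted values to prestige. Fix a connected rating graph $G$. Choose weights $\pi_{jl}\ge0$ on unordered pairs of rated nodes, to express which comparisons matter. The *damage* done by a change $\Delta x$ in prestige is

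$$\sum_{\{j,l\}}\pi_{jl}\,|\Delta x_j-\Delta x_l|.$$

For a nonempty proper set $S$ of vertices of $G$, let $\pi(S)$ be the weight of the pairs that $S$ separates, and let $\partial S$ be the set of edges leaving $S$. Put $\sigma=\max_S\pi(S)/|\partial S|$.

**THEOREM 3.** *For every connected $G$ and every $\pi$:*

*(a) Under the rule of Theorem 2 with $\varepsilon=1$, any $h$ edits to any table on $G$ do damage $O(h\sigma\log^2n)$.*

*(b) Under any faithful rule, some change of one rating in some table on $G$ does damage at least $\sigma$.*

PROOF. For (a), let $S_\theta=\{v:\Delta z_v>\theta\}$. The damage equals

$$\int\pi(S_\theta)\,d\theta\le\sigma\int|\partial S_\theta|\,d\theta=\sigma\sum_{uv\in G}|\Delta z_v-\Delta z_u|.$$

Theorem 2(a) bounds the last sum.

For (b), let $S$ attain $\sigma$. The vectors $z=0$ and $z=1_S$ generate two consistent tables, which differ in $|\partial S|$ ratings. Since $G$ is connected, a faithful rule recovers each vector up to a constant. Passing from one table to the other therefore does damage $\pi(S)$. By the triangle inequality, one of the $|\partial S|$ steps does damage at least $\sigma$. □

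For a single pair joined by at most, and exactly, $\lambda$ edge-disjoint paths in $G$, Menger's theorem gives $\sigma=1/\lambda$. An attacker thus needs $\Omega(\lambda/\log^2n)$ edits to move their prestige difference by a constant. Against any faithful rule, $\lambda$ edits sometimes suffice.

### 4.4 Convergence and uniqueness

**THEOREM 4.** *With $m$ terms of unit weight, $\Phi$ is convex on $B$ and all its minimizers $z^*$ have the same misfits. The output of Eq. (3) satisfies*

$$\frac1m\sum_e\big(r_e(\bar z)-r_e(z^*)\big)^2\le\frac{48}{\delta\sqrt k}.$$

PROOF. Consider a segment in $B$, with the notation of Lemma 1. We have $8\eta|sq|\le8\eta s^2/|r|+2\eta|r|q^2$. So, where $r\ne0$, the second derivative of $\varphi_e$ along the segment is at least

$$|r|^\delta\big(\delta s^2/|r|-8\eta|sq|+2\eta|r|q^2\big)\ge(\delta-8\eta)|r|^{\delta-1}s^2\ge\delta s^2/6.$$

Where $r=0$ the first derivative vanishes. This proves convexity.

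If $r\ne0$ on a set of times of measure $a$, then $|\Delta r_e|=a|s|$, and the integral of $1-t$ over that set is at least $a^2/2$. Taylor's formula and the optimality of $z^*$ give

$$\Phi(z)-\Phi(z^*)\ge\frac\delta{12}\sum_e\big(r_e(z)-r_e(z^*)\big)^2. \qquad (7)$$

In particular, the misfits of a minimizer are unique.

Eq. (3) is projected gradient descent with step $\beta=1/(2\sqrt k)$ in the norm $\|z\|^2=\sum_v\deg(v)z_v^2$. We have $\|z^0-z^*\|^2\le2m$, and $|\partial_v\Phi|\le2\deg(v)$ by Observation 1. Hence

$$\|z^{t+1}-z^*\|^2\le\|z^t-z^*\|^2-2\beta\big(\Phi(z^t)-\Phi(z^*)\big)+8m\beta^2.$$

Summing over $t$ and using convexity gives $\Phi(\bar z)-\Phi(z^*)\le4m/\sqrt k$. Eq. (7) completes the proof. □

## 5. EXTENSIONS

Theorem 1 allows weights, intervals and restricted variables. We describe four uses of this freedom.

### 5.1 Colluding groups

A colluder may cast very many ratings. To give every node one vote, weight each rating by the reciprocal of its author's out-degree. If $h$ nodes replace all their ratings, choosing new targets and values freely, then $\|c-c'\|_1\le2h$. The total weight is at most $n$.

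Now take each original rater's mean absolute change in fitted values, and sum over the raters. By the proof of Theorem 2(a) with $\varepsilon=1$, this sum is $O(h\log^2n)$. The bound does not depend on the colluders' strategy, so it covers the attack of [13] in which they keep their biases near zero.

### 5.2 Nodes trusted in advance

To fix the prestige of a node, shrink its interval in $B$ to a point. The bound on influence is unchanged. The rule remains faithful on tables that have an explanation with the prescribed values.

### 5.3 Signed ratings

When ratings are only $\pm1$, fix a margin $\gamma\in(0,1]$. Read trust as the interval $[\gamma,\infty)$ and distrust as $(-\infty,-\gamma]$. Define the fitted sign to be $(x_j+b_i)/\gamma$, clipped to $[-1,1]$.

If bounded prestige and bias explain all the signs with margin $\gamma$, the rule reproduces them. The fitted sign is a $(1/\gamma)$-Lipschitz function of the misfit. Hence one edit changes the fitted signs by $O(\gamma^{-1}\log^2n)$ in total.

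### 5.4 Stable minimum cuts

In a simple directed graph with terminals $s$ and $t$, let $z\in[0,1]^n$ with $z_s=1$ and $z_t=0$. Give each arc $uv$ the term $(u,v,[0,\infty))$. For $\theta$ uniform in $(0,1)$, the cut $\{v:z_v>\theta\}$ contains that arc with probability $|r_e(z)|$.

The proof of Theorem 2 therefore yields a random cut of expected size at most $1+\varepsilon$ times the minimum. Inserting or deleting an arc changes the arcs' probabilities of being cut by $O(\varepsilon^{-2}\log^2n)$ in total. This bounds the probabilities only, and does not assert a coupling of the two random cuts.

## 6. LOWER BOUNDS

We first show that the standard estimators fail. We then prove two lower bounds that apply to all rules, and that need only changes of value on a fixed network.

### 6.1 Standard estimators

*Least squares.* Join a rater copy to a ratee copy by one edge and by $N$ disjoint paths of length $2N+1$, with all ratings zero. Changing the direct rating to 1 makes its fitted value $(2N+1)/(3N+1)\ge2/3$. The fitted values along each path change by this amount in total. The influence is $\Omega(\sqrt n)$.

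*Least absolute deviation.* Let $N$ raters give $(0,1)$ to a pair of nodes, and let $N$ others give $(1,0)$. One further rater decides, with two edits, whether the prestige difference is $1$ or $-1$. The influence is $\Omega(n)$.

*Unbounded scores.* Suppose that a procedure outputs real $x,b$ and reproduces every table of the form $x_j+b_i$ with real $x,b$. Every linear faithful procedure does so, by scaling. Let node $i$ give $+1$ to node $i+1$ and $-1$ to node $i+2$, modulo $n$. The rating graph is a cycle of length $2n$. The alternating sum around it is $2n$ for the ratings and $0$ for the fitted values, so the total misfit is at least $2n$.

Deleting the rating of smallest misfit leaves a path, which is fitted exactly. The influence is thus at least $2n-1$. The bounded range in Theorem 2 is therefore essential.

### 6.2 Constant influence is impossible

**THEOREM 5.** *Every faithful rule on $n$ nodes has influence $\Omega((\log n)^{1/4})$.*

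PROOF. Let $d\ge2$ and $\lambda=\lceil d^{3/4}\rceil$. The rated nodes are the points of the cube $V=\{\pm1\}^d$ and a reference node $o$. Each cube edge has one rater, who rates its two ends. Each $v\in V$ has $\lambda$ raters, who rate $v$ and $o$. There are $2^{O(d)}$ nodes, so it suffices to refute the assumption that the influence $K$ is at most $d^{1/4}/300$.

For $y\in\{0,1\}^V$, let the cube raters give $(0,0)$ and the raters of $(v,o)$ give $(y(v),0)$. Write $X_y(v)=x_v-x_o$ for the output of the rule. Define $\|f\|_\nabla=\sum|f(u)-f(v)|$, summed over the cube edges.

Changing one rating on each cube edge cut by $y$ makes the table consistent, with prestige $y$ on $V$ and $x_o=0$. Changing $y$ at one point takes $\lambda$ edits. Hence

$$\lambda\|X_y-y\|_1\le K\|y\|_\nabla,\qquad \|X_y-X_{y'}\|_\nabla\le K\lambda\|y-y'\|_1. \qquad (8)$$

*Averaging.* Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Put $\xi_0(v)=\langle g,v\rangle/\sqrt d$ and $\xi(v)=\xi_0(v)+\zeta_v$, where the $\zeta_v$ are independent $N(0,1/d)$ variables. For $\theta\in\mathbb R^V$, define

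$$F(\theta)=\mathbb E\,X_{1\{\xi+\theta>0\}}.$$

This is a bounded function convolved with a nondegenerate Gaussian, so it is smooth. Let $J$ be its Jacobian at zero. With $\chi_k(v)=v_k$, we estimate $R=\sum_{k=1}^d\langle\chi_k,J\chi_k\rangle$ in two ways.

*Upper estimate.* Shifting $\xi(v)$ by $t$ changes its sign with probability at most $0.4|t|$. By Eq. (8), $\|Je_v\|_\nabla\le0.4K\lambda$. Grouping the cube edges by direction shows that $\sum_k|\langle\chi_k,f\rangle|\le\|f\|_\nabla$ for every $f$. Thus

$$R\le\sum_v\sum_k|\langle\chi_k,Je_v\rangle|\le0.4K\lambda\,2^d\le0.01\,d\,2^d.$$

*Lower estimate.* Put $y=1\{\xi>0\}$. Adding $t\chi_k$ to $\xi$ amounts to shifting $g_k$ by $t\sqrt d$. Differentiating the Gaussian density gives $J\chi_k=\sqrt d\,\mathbb E[g_kX_y]$, and so

$$R=d\sum_v\mathbb E[X_y(v)\xi_0(v)].$$

For each $v$, we have $\mathbb E[y(v)\xi_0(v)]=(2\pi(1+1/d))^{-1/2}\ge0.28$.

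Adjacent values of $\xi$ have correlation $\rho=1-3/(d+1)$. Their signs differ with probability $\arccos(\rho)/\pi\le\sqrt{(1-\rho)/2}$. It follows that $\mathbb E\|y\|_\nabla\le2^d\sqrt d$, and Eq. (8) gives $\mathbb E\|X_y-y\|_1\le2^d/300$. Since $|X_y-y|\le3$, the Cauchy–Schwarz inequality yields

$$\Big|\sum_v\mathbb E[(X_y-y)(v)\,\xi_0(v)]\Big|\le0.1\cdot2^d.$$

Hence $R\ge0.18\,d\,2^d$, which contradicts the upper estimate. □

### 6.3 Raters with different scales

A *scaled rule* also outputs a scale $a_i\in[1/2,2]$ for each rater, and its fitted values are $a_ix_j+b_i$. It is faithful if it reproduces every table of this form. Influence is defined as before.

**THEOREM 6.** *There is a constant $c>0$ such that, for all large $n$, every faithful scaled rule has influence at least $n^c$.*

PROOF. A rater who gives $(-\rho,0,\rho)$ to three nodes asserts that the second lies midway between the others. We use such raters to encode a subspace that has no good projection.

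*The subspace.* Let $N=4^k\ge16$ and $\Gamma=\mathbb F_2^{2k}$, with characters $\chi_\omega$. Put $f(\omega)=\omega_1\omega_2+\dots+\omega_{2k-1}\omega_{2k}$. Let $Y\subset\mathbb R^\Gamma$ be spanned by the $\chi_\omega$ with $f(\omega)=0$. It contains the constants and has dimension $(N+\sqrt N)/2$. Let $Q$ be the matrix with $Q\chi_\omega=(-1)^{f(\omega)}\chi_\omega$. Every entry of $Q$ is $\pm N^{-1/2}$, as one checks for $k=1$ and extends by tensor products.

*The network.* Put $M=8N^7$, $2^D=NM/2$ and $\gamma=1/(8D)$. For each $s\in\Gamma$, create a block of $M$ *bit nodes*. Create also one *spacer node* for each $p\in\{\pm1\}^D$.

For each $\omega$ with $f(\omega)=1$, build two complete binary trees of depth $D$ on new nodes, and identify their roots. Index the leaves of each tree by $p\in\{\pm1\}^D$. Assign the bit nodes with $\chi_\omega(s)=1$ bijectively to the leaves of the first tree, and the remaining bit nodes to those of the second. Impose two kinds of relation:

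1. Leaf $p$ is the midpoint of its bit node and spacer $p$, with $\rho=1/8$.
2. An internal node is the midpoint of its $-1$ child and its $+1$ child, with $\rho=\gamma/2$.

Each relation is asserted by $W=6400N^4M^3$ separate raters. One more rater, the *judge*, rates all the bit nodes. For $y\in\{0,\dots,M\}^\Gamma$, the judge gives $\gamma$ to the first $y_s$ nodes of block $s$, and $0$ to the rest. The network has $N^{O(1)}$ nodes.

If $y\in Y$, the table is consistent. To see this, give the bit nodes the judge's values, give spacer $p$ the value $3/8+\gamma\sum_lp_l$, and take midpoints. The two values for each root agree, because $\langle\chi_\omega,y\rangle=0$. All values lie in $[0,1/2]$. The outer nodes of a relation differ by an amount in $[1/8,1/2]$ for the first kind, and in $[\gamma/2,3\gamma/2]$ for the second. So the required scales lie in $[1/2,2]$ and the required biases in $[-1,1]$.

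*An approximate retraction.* Let $K$ be the influence, and suppose that $L=K/\gamma\le\sqrt N/8$. Let $F(y)_s$ be the sum of the judge's fitted values on block $s$, divided by $\gamma$. Then $F$ is $L$-Lipschitz in $\ell_1$, and $F(y)=y$ at grid points of $Y$.

Every table is within $NM$ edits of the consistent table $y=0$. So each relation has a rater whose total misfit is at most $KNM/W$. As scales are at least $1/2$, the output $x$ satisfies every midpoint relation up to an error $\epsilon=2KNM/W$.

A root is then within $(D+1)\epsilon$ of half the sum of the mean bit value and the mean spacer value of its tree. The two trees for $\omega$ share their root and their spacers, so their mean bit values differ by at most $4(D+1)\epsilon$. The judge's bias cancels, and the judge's scale is at most 2. Using $D(D+1)\le NM$ and $K\le N$, we get

$$|\langle\chi_\omega,F(y)\rangle|\le\gamma^{-1}\cdot2\cdot2^D\cdot4(D+1)\epsilon\le\frac1{100}\qquad\text{when }f(\omega)=1. \qquad (9)$$

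*Averaging.* Take the random point

$$y=\tfrac M2\mathbf 1+\sum_{f(\omega)=0}u_\omega\chi_\omega+\zeta,$$

where the $u_\omega$ are uniform in $\{1,\dots,N^6\}$, the coordinates of $\zeta$ are uniform in $\{1,\dots,N^3\}$, and all are independent. By the choice of $M$, every point used below lies in the grid. Define a matrix $J$ by $Je_s=\mathbb E[F(y+e_s)-F(y)]$. Its columns have $\ell_1$ norm at most $L$.

If $f(\omega)=1$, Eq. (9) gives $|\langle\chi_\omega,J\chi_\omega\rangle|\le N/50$.

If $f(\omega)=0$, put $U=\mathbb E[F(y+\chi_\omega)-F(y)]$. We compare $U$ with two vectors.

1. Pass from $y$ to $y+\chi_\omega$ one coordinate at a time. Step $s$ contributes $\chi_\omega(s)[F(y'+e_s)-F(y')]$, where $y'-y$ is a fixed vector with entries in $\{-1,0,1\}$. Because of $\zeta$, the laws of $y'$ and $y$ are within $N^{-2}$ in total variation. Hence $\|U-J\chi_\omega\|_1\le2L/N\le1$.
2. The map $H(y)=F(y)-y$ vanishes at grid points of $Y$. So $\|H\|_1\le(L+1)\|\zeta\|_1\le N^5$ at both $y$ and $y+\chi_\omega$. The average of $H(y+\chi_\omega)-H(y)$ over $u_\omega$ telescopes. Hence $\|U-\chi_\omega\|_1\le2N^5/N^6\le1$.

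Together these give $\langle\chi_\omega,J\chi_\omega\rangle\ge N-2$. Therefore

$$\mathrm{tr}(QJ)=\frac1N\sum_\omega(-1)^{f(\omega)}\langle\chi_\omega,J\chi_\omega\rangle\ge\frac N2\Big(1-\frac2N-\frac1{50}\Big)>\frac N4.$$

On the other hand, the size of the entries of $Q$ gives $\mathrm{tr}(QJ)\le\sqrt N\,L\le N/8$. This contradiction shows that $K>\gamma\sqrt N/8=\Omega(\sqrt N/\log N)$. Choosing the largest $N$ whose network fits in $n$ nodes proves the theorem. □

## 7. CONCLUSIONS

Bounded additive bias can be removed exactly on every trust network while each inserted, deleted or changed rating has only polylogarithmic influence. The least possible influence lies between $\Omega((\log n)^{1/4})$ and $O(\log^2n)$. It becomes polynomial if the range of the scores is unbounded, or if the raters' scales must be fitted as well.

The rule limits what colluders can achieve but does not identify them. Its constants are large, our convergence bound is slower than the geometric one of [13], and we report no experiments. Three questions remain open: the exact power of $\log n$, a near-linear-time solver of high accuracy, and whether the dependence on the margin can be removed for signed ratings.
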